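# Parallel Filtered Projection-based Integrators: Arbitrary Delay Margins for Rational Plants, and a Harmonic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtered hybrid integrator-gain system (FHIGS) was introduced for its phase advantage, which is measured by a describing function. This paper asks how much true delay such elements can tolerate. Take a strictly proper rational single-input single-output plant, a linear controller that stabilizes it, and any compact ranges of constant delays and positive gains. We show that a finite parallel bank of FHIGS elements, placed in front of that controller, makes the loop globally exponentially stable over both ranges. The bank has stable filters, no clock, and no access to its own output. The proof gives no bound on the number of elements. We also prove a lower bound for FHIGS networks of any size. If the plant $G$ has an undamped mode at frequency $\omega_0$, tolerating all delays up to one period forces a noise-to-control gain of at least $1/\sup_{m=3,5,\dots}|G(jm\omega_0)|$. If this mode is simple and the others are stable, every shorter range is tolerated by linear controllers with arbitrarily small noise gain. For an oscillator followed by a smoothing filter that blocks these harmonics, FHIGS networks have exactly the same optimal delay margin as linear controllers.

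## I. Introduction

Every motion control loop contains delay, and the amount it can absorb is a direct test of its phase reserve. Linear time-invariant (LTI) controllers face hard limits here. A real unstable pole $p$ limits their delay margin to $2/p$, and an undamped mode at frequency $\omega_0$ limits it to $2\pi/\omega_0$ [2]; see [3] for lower bounds. Other controller classes escape these limits. Linear periodic controllers attain any delay margin [4], also together with any gain margin [5], but they rely on a clock. Delay-adaptive predictors [6] carry a parameter estimate in their state. For compact sets of delay-free discrete-time plants, robust stabilization has recently been obtained with discontinuous switching logic [7].

Projection-based integrators are time-invariant and scale-invariant, and their outputs are continuous. The hybrid integrator-gain system [8] confines its input-output pair to a sector. Chu, van den Eijnden, Heertjes and Heemels [1] gave it two filters, one feeding the integrator and one defining the sector. They showed that the resulting FHIGS has extra phase lead in its describing function. A describing function neglects higher harmonics, however, so this does not tell whether the LTI delay limits can be exceeded.

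Here we determine how far they can be exceeded when the number of elements is free. For rational plants there is no limit. To our knowledge, arbitrary delay margins have not previously been obtained with finite-dimensional, time-invariant, scale-invariant controllers whose entire state converges exponentially. For a plant with an undamped mode, any margin beyond one period depends on the harmonics that the describing function neglects.

The contributions are the following.

1. We prove that parallel banks of FHIGS achieve arbitrary simultaneous gain and delay margins for every strictly proper rational single-input single-output (SISO) plant (Theorem 1).
2. We bound from below the noise gain of every FHIGS network that tolerates a full period of an undamped mode (Theorem 2).
3. We show that one period is the exact threshold when that mode is simple and the other modes are stable (Theorem 3).
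4. We give a non-rational plant on which no FHIGS network improves the optimal LTI delay margin.

Several ingredients have precedents. Padding an uncertain delay to a fixed length goes back to [9]. Our marker signal is a deterministic relative of control watermarking [10], and uses a function with prescribed local regularity as in [11]. Approximation by a filter bank with a static readout follows [12]. The lower bound combines the reappearance of periodic solutions in delay systems [13] with the homotopy argument of global Hopf bifurcation [14].

Section II defines the loops, and Section III describes what a bank can approximate. Section IV gives the construction and Section V the lower bound. Examples and conclusions follow in Sections VI and VII.

## II. Projected dynamics of FHIGS networks

### A. System description

Let $G$ be a nonzero, strictly proper, real rational SISO transfer function with minimal realization $(A_p,B_p,C_p)$ of order $n_p$. With a constant gain $k>0$, a constant delay $\tau\ge0$ and sensor noise $\nu$, the plant is

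$$\dot x_p=A_px_p+B_pu,\qquad y(t)=kC_px_p(t-\tau),\qquad e=-(y+\nu).\tag{1}$$

Unless stated otherwise, $\nu=0$.

A projected integrator with parameters $\alpha_h\ge0$, $\omega_h>0$, $k_1\le k_2$ and inputs $v_1,v_2$ obeys

$$\dot x_h\in-\alpha_hx_h+\omega_hv_1-\mathcal N_I(x_h),\qquad x_h\in I=\operatorname{conv}\{k_1v_2,k_2v_2\},\tag{2}$$

where $\mathcal N_I$ is the normal cone of the interval $I$. The signals $x_h$ and $v_2$ are absolutely continuous, and the inclusion holds almost everywhere (a.e.).

This is the projected dynamics of [1]. Inside the sector, neither description applies a correction. On an edge with $v_2\ne0$, we have $\dot x_h=k_i\dot v_2$ a.e., and both require that the unprojected velocity does not point inward. Both give $\dot x_h=0$ a.e. on $\{v_2=0\}$. An FHIGS is (2) with $v_1=F_1e$ and $v_2=F_2e$ for LTI filters $F_1,F_2$.

### B. Networks and banks

A *network* consists of finitely many elements (2), with stacked state $x_h$, and an LTI part

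$$\dot z=Az+Bx_h+B_ee.\tag{3}$$

The inputs $v_1,v_2$ of each element are linear in $(z,e)$, and $u$ is linear in $(z,x_h,e)$. LTI controllers are the networks without elements.

A *bank* is a network of the special form

$$u=F_3\sum_{l=1}^{n_h}x_{h,l},\qquad v_{1,l}=F_{1,l}e,\qquad v_{2,l}=F_{2,l}e,\tag{4}$$

where $F_3$ is proper and rational, and the $F_{i,l}$ are stable, strictly proper and rational. All filters are minimally realized. For $n_h=1$, this is the loop structure of [1].

Write $X=(x_p,z,x_h)$ and $\|X_t\|=\max_{[t-\tau,t]}|X|$. The controller *stabilizes* (1) if there are $c,\lambda>0$ such that every solution satisfies $\|X_t\|\le ce^{-\lambda t}\|X_0\|$ for $t\ge0$. Its *delay margin* is the supremum of those $\bar\tau$ for which it stabilizes (1) with $k=1$ and all $\tau\in[0,\bar\tau]$.

### C. Solutions and a stability criterion

Let $f$ be locally integrable and let $I(t)$ have absolutely continuous endpoints. Then $\dot x\in-\alpha_hx+f-\mathcal N_I(x)$ has a unique solution from each admissible initial value, because a change of variables turns it into a sweeping process [15].

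Let $x'$ be a solution for data $f',I'$, and suppose the endpoints of $I$ and $I'$ differ by at most $\delta$ on $[t_0,t]$. Then

$$|x(t)-x'(t)|\le\max\{|x(t_0)-x'(t_0)|,\delta\}+\int_{t_0}^t|f-f'|.\tag{5}$$

Indeed, while $x-x'>\delta$ we have $x>\min I$ and $x'<\max I'$, so $\dot x-\dot x'\le f-f'$. The other sign is symmetric.

In a bank, (5) makes $x_h$ a causal Lipschitz function of $z$ in the supremum norm. Picard iteration therefore gives unique global closed-loop solutions, which depend continuously on the initial segment.

**Lemma 1.** *A bank stabilizes (1) if the closed loop has no nonzero bounded solution on $(-\infty,0]$.*

The proof is in Appendix A.

## III. Approximation properties of open-loop banks

Let $\mathcal B$ be the unit ball of $L^\infty(-\infty,0]$ with the weak-$*$ topology. It is compact and metrizable, and we fix a metric on it. Signal norms are supremum norms unless marked otherwise.

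For $t\le0$, write $y^t=y(t+\cdot)$ for the history up to time $t$. A functional $f:\mathcal B\to\mathbb R$ generates the signal $f[y](t)=f(y^t)$. We call $f$ *homogeneous* if $f(\rho y)=\rho f(y)$ for all $\rho\in[-1,1]$.

Stable filters act on bounded histories by convolution. A *filter functional* is a map $y\mapsto(Fy)(0)$ with $F$ stable, strictly proper and rational. Filter functionals are continuous, and they separate points by uniqueness of the Laplace transform. Finally, $\operatorname{mm}(a,b)$ denotes the median of $0$, $a$ and $b$.

**Lemma 2.** *Let $f$ be homogeneous, possibly discontinuous. Let $\mathcal O\subset\mathcal B\times\mathbb R$ be an open set that contains the graph of $f$ and whose fibres over $\mathcal B$ are intervals. Then $\mathcal O$ contains the graph of a finite sum*

$$\kappa(y)=\sum_l\operatorname{mm}\big(b_l(y),b_l'(y)\big),\tag{6}$$

*where $b_l,b_l'$ are filter functionals.*

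*Proof.* We begin with the lattice argument from the Stone–Weierstrass theorem. For any $y,y'\in\mathcal B$, some filter functional agrees with $f$ at both points; homogeneity covers the case where they are linearly dependent. Its graph lies in $\mathcal O$ over neighbourhoods of $y$ and $y'$.

The Lebesgue number lemma on $\mathcal B\times\mathcal B$ now gives a finite cover $\mathcal B_1,\dots,\mathcal B_r$ of $\mathcal B$, and filter functionals $a_{il}=a_{li}$ whose graphs lie in $\mathcal O$ over $\mathcal B_i\cup\mathcal B_l$. Set

$$\kappa_0=\tfrac12\big(\max_i\min_la_{il}+\min_i\max_la_{il}\big).$$

On $\mathcal B_i$, both terms in parentheses lie between $\min_la_{il}$ and $\max_la_{il}$. Hence the compact graph of $\kappa_0$ lies in $\mathcal O$.

The functional $\kappa_0$ is a continuous, odd, positively homogeneous function of $q$ filter functionals, where we may take $q\ge2$. Consider the functions $a\mapsto\operatorname{mm}(b^\top a,b'^\top a)$ on the unit sphere of $\mathbb R^q$. It suffices to show that their closed span contains every odd continuous function, since scalar coefficients can be absorbed into $b$ and $b'$.

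This span is invariant under orthogonal maps. By irreducibility, it contains all spherical harmonics of degree $m$ as soon as one member is not orthogonal to $(a_1+ja_2)^m$.

Let $m$ be odd, and use polar coordinates $(\varrho,\vartheta)$ for $(a_1,a_2)$. For $\beta>0$,

$$\operatorname{mm}(a_2,\beta a_1-a_2)=\varrho\,g(\vartheta),$$

where $g(\vartheta+\pi)=-g(\vartheta)$, and $g$ is positive on $(0,\arctan\beta)$ and zero on the rest of $[0,\pi]$. Its integral against $(a_1+ja_2)^m$ is a positive multiple of $\int_0^\pi g(\vartheta)e^{jm\vartheta}d\vartheta$, which is nonzero for small $\beta$. The harmonics of odd degree span a dense subspace of the odd continuous functions, which completes the proof. ∎

Each term of (6) is approximated by one fast FHIGS.

**Lemma 3.** *Take $k_1=0$, $k_2=1$, $\alpha_h=\omega_h=\Omega$, and stable, strictly proper rational $F_1,F_2$. For bounded $e$, every bounded solution on $(-\infty,0]$ satisfies*

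$$\|x_h-\operatorname{mm}(v_1,v_2)\|\le c\|e\|/\Omega,$$

*where $c$ depends only on the filters.*

*Proof.* The signal $\bar x=\operatorname{mm}(v_1,v_2)$ is the projection of $v_1$ onto $I$, and $|\dot{\bar x}|\le c\|e\|$. If $x_h>\bar x$, then the normal term in (2) is nonnegative and $v_1\le\bar x$. Thus $\dot x_h\le-\Omega(x_h-\bar x)$. The case $x_h<\bar x$ is symmetric, so

$$\tfrac{d}{dt}|x_h-\bar x|\le-\Omega|x_h-\bar x|+c\|e\|.$$

Integrating from $-\infty$ gives the bound. ∎

## IV. Delay margin of FHIGS banks

**Theorem 1.** *Let $G$ be as in Section II-A. Let $F_3\neq0$ be any proper rational controller such that $u=F_3e$ stabilizes (1) for $k=1$, $\tau=0$. For every $K\ge1$ and $\bar\tau>0$, there is a bank (4) with this $F_3$ that stabilizes (1) for all*

$$\theta=(k,\tau)\in\Theta:=[1/K,K]\times[0,\bar\tau].$$

*Its elements have $k_1=0$, $k_2=1$ and a common value of $\alpha_h=\omega_h$.*

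The idea is to mark the control signal with a small, rough function of the measured history. The roughness returns through the plant and reveals the gain and delay, after which the controller pads the delay to $2\bar\tau$. Identification can fail in two ways. On histories that repeat up to a factor, all candidate parameters call for the same action. On real exponentials, one action is safe for all candidates. Roughness is only a device in the proof, and the final controller is piecewise linear.

### A. A linear controller for the padded delay

In this section we absorb $F_3$ into the plant. Thus $(A_p,B_p,C_p)$ is the series realization, $u=\sum_lx_{h,l}$, and $A_p-B_pC_p$ is Hurwitz. Write the transfer function as $n/d$ with $d=\det(sI-A_p)$, and put

$$N=\frac{n}{(s+1)^{n_p}},\qquad D=\frac{d}{(s+1)^{n_p}},\qquad N_\theta=ke^{-s\tau}N,\qquad L=\frac1{s+1}.$$

Every bounded plant trajectory on $(-\infty,0]$ satisfies

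$$Dy=N_\theta u,\tag{7}$$

because the difference of the two sides is bounded and is annihilated by $(d/dt+1)^{n_p}$. Writing (7) as $y=(1-D)y+N_\theta u$ shows that bounds on $y$ and $u$ give a Lipschitz bound on $y$, uniformly in $\theta$.

Let $\mathcal A$ be the Banach algebra of real causal filters that consist of a constant plus an $L^1$ kernel. The norm is the modulus of the constant plus the $L^1$ norm of the kernel.

**Lemma 4.** *There is a filter $C$, with a smooth kernel of compact support in $(0,\infty)$, such that $U=D+e^{-2\bar\tau s}NC$ is invertible in $\mathcal A$.*

The proof is in Appendix B. For real $s\ge0$, $U(s)$ is real and nonzero, and it tends to $1$ as $s\to\infty$. Hence

$$U(s)\ge1/\|U^{-1}\|\qquad(s\ge0).\tag{8}$$

With $\tilde C=(s+1)C$, define

$$\ell_\theta(y)=-k^{-1}(\tilde Cy)(\tau-2\bar\tau).$$

This functional is linear in $y$ and continuous on $\Theta\times\mathcal B$. It depends only on the restriction of $y$ to $(-\infty,-\bar\tau]$, and

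$$N_\theta L\,\ell_\theta[y]=-e^{-2\bar\tau s}NCy.\tag{9}$$

### B. The marker signal

The *local exponent* of a function at a point is the supremum of those $\beta\le1$ for which it is $\beta$-Hölder near that point. It is unchanged by adding a locally Lipschitz function, by multiplying with a nonvanishing $C^1$ function, and by a $C^1$ change of variable with nonzero derivative.

Fix a continuous, strictly increasing $H:\mathbb R\to(1/4,3/4)$. With $\Lambda$ the tent function of height one on $[0,1]$, set

$$w_0(x)=\sum_{i\ge0}\sum_{l\in\mathbb Z}2^{-iH(l2^{-i})}\Lambda(2^ix-l).$$

This function is bounded and continuous. Its local exponent at $x$ is $H(x)$, for two reasons:

- For $0<\beta<H(x)$, the $i$th layer is $O(2^{-i\beta})$ near $x$, with Lipschitz constant $O(2^{i(1-\beta)})$. Splitting the sum where $2^{-i}$ matches the increment gives the $\beta$-Hölder bound.
- On $[l2^{-i},(l+1)2^{-i}]$, the midpoint value exceeds the mean of the endpoint values by exactly $2^{-iH(l2^{-i})}$. This excludes $\beta>H(x)$.

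Let $w$ be a nonzero multiple of $w_0$ with $\sup|w|\le\mu:=(2K\|N\|\|U^{-1}\|)^{-1}$. For $y\in\mathcal B$, the signal $\eta=L^3y$ is $C^2$. Define the *marker*

$$\psi(y)=\eta(0)\,w\big(\dot\eta(0)/\eta(0)\big),$$

with $\psi(y)=0$ if $\eta(0)=0$. It is continuous and homogeneous, and $|\psi(y)|\le\mu\|y\|$.

Let $M=K\|\tilde C\|+1$. Let $\mathcal Z$ be the set of $(\theta,y)\in\Theta\times\mathcal B$ such that

$$Dy=N_\theta\big(\psi[y]+Lv\big)\quad\text{for some }v\text{ with }\|v\|\le M.\tag{10}$$

Taking weak-$*$ limits of $v$ shows that $\mathcal Z$ is closed. It is invariant under $y\mapsto y^t$ for $t\le0$, and under $y\mapsto\rho y$ for $|\rho|\le1$.

Let $\mathcal E_\pm$ be the set of $y\in\mathcal B$ that equal $ae^{st}$ on $(-\infty,-\bar\tau]$ for some real $a$ and $s\ge0$ with $\pm aN(s)\ge0$. Both sets are closed: along a sequence with $s\to\infty$, the limit vanishes on this half-line. Put $\mathcal E=\mathcal E_+\cup\mathcal E_-$.

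**Lemma 5.** *If $(\theta,y),(\theta',y)\in\mathcal Z$ and $y\notin\mathcal E$, then $\ell_\theta(y)=\ell_{\theta'}(y)$.*

*Proof.* Let $u=\psi[y]+Lv$ and $u'=\psi[y]+Lv'$ be the corresponding inputs in (10). The signal $ku(t-\tau)-k'u'(t-\tau')$ is annihilated by $N$, hence by $n(d/dt)$, and is therefore smooth. Define

$$\eta_1(t)=k\eta(t-\tau),\qquad\eta_2(t)=k'\eta(t-\tau'),\qquad r_i=\dot\eta_i/\eta_i,\qquad\psi_i=\eta_iw(r_i),$$

with $\psi_i=0$ where $\eta_i=0$. Since $Lv$ and $Lv'$ are Lipschitz, $\psi_1-\psi_2$ is locally Lipschitz on $t<0$.

Let $O_i$ be the open set of $t<0$ where $\eta_i\ne0$ and $\dot r_i\ne0$. On $O_i$, the local exponent of $\psi_i$ is $H(r_i)<1$. On an open interval disjoint from $O_i$, the signal $\eta_i$ is a single real exponential, possibly zero, because a nonzero exponential cannot reach zero in finite time. On such an interval $\psi_i$ is smooth.

It follows that every open subinterval of $O_1$ meets $O_2$, and conversely. Thus $O=O_1\cap O_2$ is dense in $O_1\cup O_2$. If $O$ were empty, $\eta_1$ would be an exponential on $t<0$, which gives $y\in\mathcal E$. So $O$ is nonempty.

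On $O$ the two local exponents agree, so $r_1=r_2$. Then $(\eta_1-\eta_2)w(r_1)$ is locally Lipschitz there, which forces $\eta_1=\eta_2$. By continuity, $(\eta_1,\dot\eta_1)=(\eta_2,\dot\eta_2)$ on $\overline O$.

Each component of $(-\infty,0)\setminus\overline O$ has an endpoint in $\overline O$. On that component both signals are exponentials, with equal value and slope at the endpoint, so they coincide.

Hence $ky(t-\tau)=k'y(t-\tau')$ for a.e. $t\le0$. Apply $\tilde C$, evaluate at $t=\tau+\tau'-2\bar\tau\le0$, and divide by $kk'$. ∎

### C. Proof of Theorem 1

*Step 1: a discontinuous law.* Set $f(y)=\ell_{\hat\theta}(y)$, where $\hat\theta\in\Theta$ depends only on the line spanned by $y$ and is chosen as follows.

- If $y=ae^{st}$ on $(-\infty,-\bar\tau]$ with $a\ne0$, then $\hat\theta$ minimizes $\theta\mapsto N(s)\ell_\theta(e^{s\cdot})$.
- If $y\notin\mathcal E$ and $(\theta,\rho y)\in\mathcal Z$ for some $\theta$ and some $\rho\ne0$, then $\hat\theta$ is such a $\theta$.
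- Otherwise $\hat\theta=(1,0)$.

The functional $f$ is homogeneous. Let $(\theta,y)\in\mathcal Z$. If $y\notin\mathcal E$, Lemma 5 applied to a small multiple of $y$ gives $f(y)=\ell_\theta(y)$. If $y\in\mathcal E$, then $aN(s)(f(y)-\ell_\theta(y))\le0$. In both cases, and for both signs,

$$\pm\big(f(y)-\ell_\theta(y)\big)\le0\quad\text{if }y\notin\mathcal E_\mp.\tag{11}$$

*Step 2: a continuous law.* For $0<\varepsilon<1$, let $\mathcal O_\varepsilon$ consist of the pairs $(y,v)\in\mathcal B\times\mathbb R$ that satisfy two conditions:

- $|v|<\max_{\theta'}|\ell_{\theta'}(y)|+\varepsilon$;
- for both signs, $\pm(v-\ell_\theta(y))<\varepsilon$ whenever $(\theta,y)\in\mathcal Z$ and $\operatorname{dist}(y,\mathcal E_\mp)\ge\varepsilon$.

This set is open, because $\mathcal Z$ is closed and $\Theta$ is compact. Its fibres are intervals, and by (11) it contains the graph of $f$. Lemma 2 provides a continuous homogeneous $\kappa_\varepsilon$ with graph in $\mathcal O_\varepsilon$. In particular, $|\kappa_\varepsilon|\le M$. The functional

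$$\mathcal F_\varepsilon(y)=\psi(y)+\big(L\kappa_\varepsilon[y]\big)(0)$$

is also continuous and homogeneous.

*Step 3: for some $\varepsilon$, the equation $Dy=N_\theta\mathcal F_\varepsilon[y]$ has no solution in $\Theta\times\mathcal B$ with $y\ne0$.*

Suppose there are such solutions $(\theta_i,y_i)$ for a sequence $\varepsilon_i\to0$. After scaling and shifting, $\|y_i\|\le1$ and $|y_i(0)|\ge1/2$. The signals $v_i=\kappa_{\varepsilon_i}[y_i]$ are bounded by $M$, so $(\theta_i,y_i^t)\in\mathcal Z$ for every $t\le0$.

The $y_i$ are uniformly Lipschitz. Along a subsequence, $\theta_i\to\theta$, $y_i\to y\neq0$ locally uniformly, and $v_i\to v$ weak-$*$. The limit satisfies the equation in (10). By (9), this equation reads

$$Uy=N_\theta\big(\psi[y]+L(v-\ell_\theta[y])\big).\tag{12}$$

Since $\liminf v_i\le v\le\limsup v_i$ a.e., and the sets $\mathcal E_\pm$ are closed, we have for a.e. $t$

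$$|v(t)|\le\max_{\theta'}|\ell_{\theta'}(y^t)|,\qquad\pm\big(v(t)-\ell_\theta(y^t)\big)\le0\ \text{ if }y^t\notin\mathcal E_\mp.\tag{13}$$

Suppose first that $y$ is not a nonzero real exponential on any half-line $(-\infty,t_0]$. Then each $y^t$ either lies outside $\mathcal E$ or vanishes on $(-\infty,-\bar\tau]$. In both cases (13) gives $v(t)=\ell_\theta(y^t)$. Now (12) and the choice of $\mu$ give $\|y\|\le\|y\|/2$, a contradiction.

Suppose next that $y=ae^{st}$ on $(-\infty,t_0]$, with $a\ne0$ and $s\ge0$. By (13), the signal $b=e^{-st}(v-\ell_\theta[y])$ is bounded on this half-line, and $aN(s)b\le0$. Choose $T_i\to\infty$ such that the means of $b$ over $[t_0-T_i,t_0]$ converge to some $\bar b$.

Multiply (12) by $e^{-st}$ and take the same means. Convolution with an $L^1$ kernel multiplies a limiting mean by the integral of the kernel, so

$$U(s)a=N_\theta(s)\big(a\psi(e^{s\cdot})+L(s)\bar b\big).$$

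Multiplying by $a$ and using $aN_\theta(s)\bar b\le0$ gives

$$U(s)\le\mu K\|N\|=\frac1{2\|U^{-1}\|}.$$

This contradicts (8). Fix an $\varepsilon$ with the stated property, and write $\mathcal F=\mathcal F_\varepsilon$.

*Step 4: realization by a bank.* There is a $\delta>0$ such that, for $(\theta,y)\in\Theta\times\mathcal B$,

$$Dy=N_\theta u,\quad\|u-\mathcal F[y]\|\le\delta\|y\|\quad\Longrightarrow\quad y=0.\tag{14}$$

Otherwise, scale and shift counterexamples as in Step 3 and let $\delta\to0$. Continuity of $\mathcal F$ then produces a solution that Step 3 excludes.

Apply Lemma 2 to $\mathcal F$ and the set $\{(y,v):|v-\mathcal F(y)|<\delta/2\}$. Replace each term of the resulting sum by an FHIGS as in Lemma 3, absorbing the sign of $e=-y$ into its filters. For large $\Omega$, every bounded closed-loop solution on $(-\infty,0]$, scaled so that $y\in\mathcal B$, satisfies the premise of (14).

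Such a solution therefore has $y=0$. The states of the stable filters vanish, and hence so do $x_h$ and $u$. For $t\le-\tau$, the bounded signal $x_p$ solves $\dot x_p=(A_p-B_pC_p)x_p$, so it is zero there and remains zero afterwards. Lemma 1 completes the proof. ∎

**Remark 1.** These loops have finite $L^2$ and $L^\infty$ gains from $\nu$ to $u$. Fix a window length over which noise-free solutions contract by one half. By (5) and Gronwall's inequality, noise changes the state within a window by at most a constant times the integral of $|\nu|$ over that window. Summing over windows gives both gains.

**Remark 2.** Theorem 1 is an existence result. It gives no estimate of the number of elements, the filter orders or the noise gain, and it makes no claim for a single element.

## V. Harmonic analysis and the one-period limit

The marker works because a rational plant cannot annihilate a rough signal. We now show that, for plants with an undamped mode, every network that tolerates a full period needs the plant to transmit harmonics.

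In this section, $G=WG_0$. Here $G_0=n/d$ is rational as in Section II-A, and $W$ is either $1$ or a causal filter with an integrable kernel of compact support. In (1), the matrices realize $G_0$, the output is $y(t)=(WC_px_p)(t-\tau)$, and the initial segment includes the memory of $W$.

### A. Delay ranges of at least one period

**Theorem 2.** *Suppose $G_0$ has poles at $\pm j\omega_0$, with $\omega_0>0$, and none at $jm\omega_0$ for odd $m\ge3$. Put*

$$g=\sup_{m=3,5,\dots}|G(jm\omega_0)|.$$

*Suppose a network stabilizes the plant for every $\tau\in[0,2\pi/\omega_0)$. Then for some such $\tau$ there are a nonzero noise $\nu$ and a closed-loop response, both of period $2\pi/\omega_0$, with*

$$\|\nu\|_{\rm rms}\le g\,\|u\|_{\rm rms}.$$

*In particular, no such network exists if $g=0$.*

The proof uses the following form of the argument in [14], which is proved in Appendix C. Let $\mathbb D$ be the closed unit disc.

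**Lemma 6.** *Let $V=\mathbb C\times\mathbb R^q$ with $q\ge1$. Let $\Phi:\mathbb D\times V\to V$ be continuous, with $\Phi(\lambda,\rho Y)=\rho\Phi(\lambda,Y)$ for all real $\rho$. Suppose that*

$$\Phi(\lambda,\zeta,\zeta')=\Phi(1,\bar\lambda\zeta,\zeta')\quad\text{whenever }|\lambda|=1.$$

*Then $\Phi(\lambda,Y)=0$ for some $\lambda\in\mathbb D$ and some $Y\ne0$.*

*Proof of Theorem 2.* We look for solutions of frequency $1/\epsilon$, written in the phase variable $\vartheta=t/\epsilon$. We require them to be *antiperiodic*, that is, to change sign when $\vartheta$ increases by $\pi$. A real antiperiodic signal $\xi$ is described by its Fourier coefficients $\xi_m$, $m=1,3,5,\dots$

*Step 1: the elements.* Let $\epsilon\ge0$, and let $v_1,v_2$ be antiperiodic and absolutely continuous. The inclusion

$$\frac{dx_h}{d\vartheta}\in\epsilon(-\alpha_hx_h+\omega_hv_1)-\mathcal N_I(x_h)\tag{15}$$

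has an antiperiodic solution, because $x_h(0)\mapsto-x_h(\pi)$ is a continuous self-map of $I(0)$.

The difference of two continuous antiperiodic signals has a zero. Applying (5) from such a zero shows that the solution is unique, and that it is continuous in $(\epsilon,v_1,v_2)$ in the supremum norm. A change in the leakage term is absorbed into the forcing here, since $|x_h|\le\max_i|k_i|\,|v_2|$. By uniqueness, scaling $(v_1,v_2)$ by a real number scales $x_h$ by the same number.

*Step 2: a disc of harmonic balance problems.* Put $N=Wn/(s+1)^{n_p}$ and $D=d/(s+1)^{n_p}$, with values $0$ and $1$ at infinity. For $\lambda=\varrho e^{j\phi}\in\mathbb D$ with $\phi\in[0,2\pi)$, set

$$\epsilon=\frac{\min\{2\varrho,1\}}{\omega_0},\qquad r_1=1,\qquad r_m=\min\{1,2-2\varrho\}\quad(m\ge3).$$

For $\varrho\le1/2$, the frequency falls from infinity to $\omega_0$. For $\varrho\ge1/2$, the higher harmonics are faded out of the measurement.

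The unknowns are antiperiodic signals $\xi$ and $z$, with $\xi$ scalar. Define $e$ by

$$e_m=-r_me^{-jm\phi}N(jm/\epsilon)\xi_m.$$

Then $(z,e)$ determines $x_h$ through (15), and hence determines $u$. Consider the equations

$$D(jm/\epsilon)\xi_m-u_m=0,\qquad jmz_m-\epsilon(Az+Bx_h+B_ee)_m=0.\tag{16}$$

Truncate both the unknowns and the equations to $m\le\bar m$, where $\bar m\ge3$. The left-hand sides define a homogeneous map $\Phi$. It is continuous on the whole disc, because it is $2\pi$-periodic in $\phi$ and does not depend on $\phi$ when $\epsilon=0$.

For $|\lambda|=1$, we have $r_m=0$ for $m\ge3$ and $D(j/\epsilon)=D(j\omega_0)=0$. Thus $\phi$ and $\xi_1$ enter only through $e^{-j\phi}\xi_1$. Lemma 6, with $\zeta=\xi_1$, gives a nonzero solution of the truncated equations for some $\lambda$.

*Step 3: removing the truncation.* Normalize so that $\|\xi\|_{L^2}+\|z\|_{L^2}=1$, and let $\bar m\to\infty$. Uniformly over the disc,

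$$|N(jm/\epsilon)|+|1-D(jm/\epsilon)|\le c/m.$$

So $e$ and $(1-D)\xi$ are bounded in the Sobolev space $H^1$. The sector bounds $x_h$ in $L^2$, and then (16) bounds $z$ in $H^1$.

Along a subsequence, $\lambda$ converges, and $e$, $(1-D)\xi$ and $z$ converge uniformly to limits in $H^1$. By Step 1, $x_h$ and $u$ converge uniformly as well. The first equation in (16) then makes $\xi$ converge in $L^2$. The limit is a nonzero solution of all equations (16).

*Step 4: interpretation.* The limit has $\epsilon>0$, since $\epsilon=0$ would force $e$, $z$, $x_h$, $u$ and $\xi$ to vanish. Define $x_p$ by the Fourier coefficients

$$\frac{\operatorname{adj}(sI-A_p)B_p}{(s+1)^{n_p}}\,\xi_m,\qquad s=jm/\epsilon.$$

This gives a periodic closed-loop solution with delay $\tau=\epsilon\phi<2\pi/\omega_0$ and noise $\nu_m=(r_m-1)y_m$. Its state is nonzero. Indeed, $x_p=0$ would give $n(s)\xi_m=d(s)\xi_m=0$, hence $\xi=0$, and then $z\neq0$.

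Stability therefore forces $\nu\ne0$. Thus $\varrho>1/2$, and the frequency is $\omega_0$. Finally, $\nu_1=0$ and $|\nu_m|\le|G(jm\omega_0)||u_m|$ for $m\ge3$. Parseval's identity gives the result. ∎

### B. Delay ranges shorter than one period

The next result places the threshold in Theorem 2 exactly. It is a low-gain counterpart of the results for imaginary poles in [2].

**Theorem 3.** *Suppose $G_0$ has simple poles at $\pm j\omega_0$, with $\omega_0>0$, its other poles lie in the open left half-plane, and $W(j\omega_0)\ne0$. For every $\bar\tau<2\pi/\omega_0$ and $\gamma>0$, some stable rational LTI controller stabilizes the plant for all $\tau\in[0,\bar\tau]$, with an $H_\infty$ gain from $\nu$ to $u$ below $\gamma$.*

The proof is in Appendix D.

## VI. Examples

### A. A plant with a real unstable pole

The case study in [1] uses $G(s)=1/(20s^2-5000)$, which has a pole at $\sqrt{250}$. By [2], no LTI controller has a delay margin above $2/\sqrt{250}\approx0.126$ s. By Theorem 1, any stabilizing LTI controller for this plant can be given any finite delay margin by placing a suitable bank in front of it.

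### B. An undamped oscillator

For $G(s)=1/(s^2+1)$, we have $g=1/8$. The optimal LTI delay margin is $2\pi$, whereas banks attain every finite margin.

The cost in noise gain jumps at $2\pi$. For $\bar\tau<2\pi$, Theorem 3 makes the worst-case rms gain from noise to control arbitrarily small. For $\bar\tau\ge2\pi$, Theorem 2 forces this gain to be at least $8$ for every network. We do not claim that the constant $8$ is attained.

### C. An oscillator with a smoothing filter

Let $W$ have the kernel $\frac12\sin t$ on $[0,\pi]$, and take

$$G(s)=\frac{W(s)}{s^2+1},\qquad W(s)=\frac{1+e^{-\pi s}}{2(s^2+1)}.$$

Then $W(j)=-j\pi/4$, and $W(jm)=0$ for every odd $m\ge3$. At $\omega_0=1$, this plant satisfies exactly the filtering hypothesis behind the describing function.

Since $g=0$, Theorem 2 limits the delay margin of every network to $2\pi$. Theorem 3 shows that LTI controllers approach this value. The optimal delay margin is therefore exactly $2\pi$ for both classes. In particular, Theorem 1 does not extend from rational plants to all plants with an additional finite impulse response filter.

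## VII. Conclusion

Parallel banks of FHIGS achieve arbitrary gain and delay margins for every strictly proper rational SISO plant, so projection removes the LTI delay limits for this class. For a plant with an undamped mode, tolerating one full period requires the plant to transmit higher harmonics. The noise gain is then at least the inverse of the largest plant gain at those harmonics. When they are blocked, the advantage over linear control can vanish entirely. The number of elements needed for a given margin, and the best margin of a single FHIGS, remain open.

## Appendix

### A. Proof of Lemma 1

Almost everywhere, each component of $\dot x_h$ equals either its unprojected value or $k_i\dot v_2$. Hence $|\dot X(t)|\le c\|X_t\|$.

We claim that, for some $T>0$, every solution satisfies

$$\|X_T\|\le\tfrac12\max_{0\le t\le T}\|X_t\|.$$

Otherwise, take counterexamples with $T\to\infty$, scale their maxima to one, and shift them to end at time zero. They are uniformly Lipschitz, so a subsequence converges locally uniformly. By continuous dependence, the limit is a bounded solution on $(-\infty,0]$ with $\|X_0\|\ge1/2$. This contradicts the hypothesis.

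Let $M_i$ be the maximum of $\|X_t\|$ over $[iT,(i+1)T]$. Applying the claim to shifted solutions gives $M_i\le\frac12\max\{M_{i-1},M_i\}$, and thus $M_i\le M_{i-1}/2$. Together with $M_0\le e^{cT}\|X_0\|$, this proves exponential stability. ∎

### B. Proof of Lemma 4

Since $d+n$ is Hurwitz, $U_0=D+N$ is invertible in $\mathcal A$. Put $T=N/U_0$, so that $D=U_0(1-T)$. The kernel of $T$ is bounded by some $c$. The kernel of $T^i$ therefore has $L^1$ norm at most $(2c\bar\tau)^i/i!$ on $[0,2\bar\tau]$.

Let $R\in\mathcal A$ be the series $\sum_{i\ge0}T^i/(i+1)$, with its kernel truncated to $[0,2\bar\tau]$. Then $U_1=U_0\exp(-TR)$ is invertible, and

$$U_1-D=NQ,\qquad Q=1+\sum_{i\ge1}\frac{(-1)^iT^{i-1}R^i}{i!}\in\mathcal A.$$

Without truncation, $R$ is the power series of $-\log(1-T)/T$, for which $Q$ is the zero series. By causality and the factorial bound, this identity holds for the kernels on $[0,2\bar\tau]$. Thus $Q$ has no constant part, and its kernel vanishes on that interval.

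So $Q=e^{-2\bar\tau s}C_1$, where $C_1$ has an $L^1$ kernel. Invertibility is an open condition, so $C_1$ can be replaced by a nearby smooth kernel with compact support in $(0,\infty)$. ∎

### C. Proof of Lemma 6

We use three classical facts [16]:

- For $q\ge1$, the group $\pi_{q+3}(S^{q+2})\cong\mathbb Z_2$ is generated by the $q$-fold suspension of the Hopf map.
- A self-map of $S^{q+2}$ acts on this group by multiplication with its degree.
- An odd self-map of a sphere has odd degree.

Suppose $\Phi$ has no zero with $Y=(\zeta,\zeta')\ne0$. On the $(q+3)$-sphere $\max\{|\lambda|,|Y|\}=1$, define

$$\Gamma_0=\big(\Phi(\lambda,Y),\ |Y|^2-|\lambda|^2\big),\qquad\Gamma_1=\big(\Phi(1,\bar\lambda\zeta,\zeta'),\ |Y|^2-|\lambda|^2\big).$$

The last coordinate vanishes only where $|\lambda|=|Y|=1$. There the two maps agree and are nonzero. They are therefore linearly homotopic as maps into $(V\times\mathbb R)\setminus\{0\}\simeq S^{q+2}$. The map $\Gamma_0$ omits the ray $\{0\}\times(0,\infty)$, so it is null-homotopic.

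On the other hand, $\Gamma_1=(\Phi(1,\cdot)\times\mathrm{id})\circ\Gamma$, where

$$\Gamma=(\bar\lambda\zeta,\ \zeta',\ |Y|^2-|\lambda|^2).$$

The linear homotopy from $\Gamma$ to $(2\bar\lambda\zeta,\zeta',|\zeta|^2-|\lambda|^2)$ has no zero, and its end point is the suspended Hopf map. The map $\Phi(1,\cdot)\times\mathrm{id}$ is odd and vanishes only at the origin, so it has odd degree. Hence $\Gamma_1$ is not null-homotopic, a contradiction. ∎

### D. Proof of Theorem 3

Rescale time so that $\omega_0=1$. Choose $a\in(0,1)$ with $\bar\tau/2<\pi-2\arctan\sqrt a$, and consider

$$p_\varphi(\sigma)=\sigma(\sigma+1)+e^{j\varphi}(\sigma+a).$$

The polynomial $p_0$ is Hurwitz. A root $\sigma=j\beta$ with $\beta$ real requires $\beta=\pm\sqrt a$ and $e^{j\varphi}=-(1+j\beta)/(1-j\beta)$. Hence $p_\varphi$ is Hurwitz for all $|\varphi|\le\bar\tau/2$.

Let $\rho\ne0$ be the residue of $G$ at $j$. Choose a stable, proper, real rational $B$ with $B(j)\rho=e^{j\bar\tau/2}$, and use the controller

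$$C_\varepsilon(s)=\varepsilon B(s)\,\frac{s^2+2a\varepsilon s+1}{s^2+2\varepsilon s+1}.$$

Then $\|C_\varepsilon\|_\infty\le\varepsilon\|B\|_\infty$. Let $P=e^{-s\tau}GC_\varepsilon$ be the loop transfer function.

In the closed right half-plane, $|G(s)|\le c(1+|s-j|^{-1}+|s+j|^{-1})$. For a fixed large $R$ and all small $\varepsilon$, we therefore have $|P|\le1/2$ there, outside the discs $|s\mp j|\le R\varepsilon$.

For $s=j+\varepsilon\sigma$ with $|\sigma|\le R$ and $\operatorname{Re}\sigma\ge0$,

$$\sigma(1+P)\longrightarrow\frac{p_{\bar\tau/2-\tau}(\sigma)}{\sigma+1}\qquad(\varepsilon\to0),$$

uniformly in $\sigma$ and in $\tau\in[0,\bar\tau]$. The limit is bounded away from zero. The disc around $-j$ follows by conjugation.

Thus $(1+P)^{-1}$ is bounded on the closed right half-plane, uniformly in $\tau$ and in small $\varepsilon$. There is no unstable cancellation, since $C_\varepsilon$ is stable and $W(j)C_\varepsilon(j)\ne0$. The closed loop is a linear retarded system without characteristic roots in that half-plane, so it is exponentially stable. Its gain from $\nu$ to $u$ is $\|C_\varepsilon(1+P)^{-1}\|_\infty=O(\varepsilon)$. ∎
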